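# Learning wide shallow networks faster than polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods learn a linear combination of $k$ ReLUs from $d$-dimensional Gaussian examples in time $(dk/\varepsilon)^{O(k)}$. We ask where the exponent stops growing as the network gets wider. For arbitrary width and signs, the fastest known algorithm was polynomial regression, which takes time $d^{O(\varepsilon^{-4/3})}$. We give an algorithm that takes time $d^{O(\varepsilon^{-2/3})}$, and we show that this is optimal for correlational statistical queries. We also determine the optimal exponent for every activation that satisfies a mild regularity condition. For $\tanh$ it is $\log^{3/2}(1/\varepsilon)$.

## 1 Introduction

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, where $d\ge2$. A one-hidden-layer network with activation $\sigma$ is a function

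$$f(x)=\sum_{i=1}^k\lambda_i\,\sigma(\langle u_i,x\rangle),\qquad u_i\in\mathbb S^{d-1},\qquad \sum_i|\lambda_i|\le\mathcal R .$$

From independent examples $(x,f(x))$ with $x\sim\gamma$, a learner must find $\hat f$ such that $\|f-\hat f\|_{L_2(\gamma)}\le\varepsilon$ with probability at least $2/3$. We assume $\varepsilon<\mathcal R$.

For ReLU, Chen and Narayanan [CN24] solved this problem in time $(dk\mathcal R/\varepsilon)^{O(k^2)}$, improving on [CDG+23], and Diakonikolas and Kane [DK24] obtained the exponent $O(k)$. Other algorithms are polynomial in $d$ but exponential in $k$ and $1/\varepsilon$ [CKM21, DIKR25]. Polynomial time is now known when all output weights are positive [DDWZ26, Zhe26], or all but a constant number are [LY27].

None of these results helps for a wide network with many weights of each sign. There the best bound we know of comes from polynomial regression of degree $O((\mathcal R/\varepsilon)^{4/3})$. Does the exponent of the moment method keep growing with $k$ until it reaches this degree? We show that it stops at the square root.

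**Theorem 1.1.** *One-hidden-layer ReLU networks of any width, with output weights of any signs, can be learned from Gaussian examples using $d^{O((\mathcal R/\varepsilon)^{2/3})}$ time and samples.*

For example, if all $|\lambda_i|\le1$ and $\varepsilon$ is constant, the running time drops from $(dk)^{O(k)}$ to $d^{O(k^{2/3})}$. From now on we rescale so that $\mathcal R=1$.

The exponent comes from a two-dimensional quantity. Write a standard Gaussian in the plane in polar coordinates $(r,\phi)$. Expand $\sigma(r\cos\phi)=\sum_{m\in\mathbb Z}a_m(r)e^{im\phi}$, and put

$$\kappa_m=\mathbb E|a_m(r)|^2,\qquad \mathrm{tail}(L)=\sum_{|m|>L}\kappa_m,\qquad L_\sigma(\varepsilon)=\min\{L\ge1:\mathrm{tail}(L)\le\varepsilon^2\}.$$

We call the integer $L_\sigma(\varepsilon)$ the *angular degree* of $\sigma$.

A *correlational statistical query* (CSQ) algorithm adaptively chooses functions $\psi$ with $\|\psi\|_{L_2(\gamma)}\le1$ and receives $\mathbb E[f\psi]$ up to a tolerance $\tau$. If it makes $N$ queries, its *cost* is $N/\tau^2$.

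**Theorem 1.2.** *Let $\sigma$ be a regular activation (Definition 2.1).*

*(a) Networks of any width can be learned using $d^{O(L_\sigma(\varepsilon/2))}\mathrm{poly}(1/\varepsilon)$ time and samples, by a CSQ algorithm whose cost obeys the same bound.*

*(b) Let $K=\min\{k,L_\sigma(8\varepsilon)\}$. If $K\ge16$ and $d\ge K^2$, then every CSQ learner for networks of width $k$ has cost $d^{\Omega(K)}$.*

For three standard activations, the exponents compare as follows.

| Activation | Degree of polynomial regression | Angular degree |
|---|---|---|
| ReLU | $\Theta(\varepsilon^{-4/3})$ | $\Theta(\varepsilon^{-2/3})$ |
| sign | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-2})$ |
| $\tanh$ | $\Theta(\log^2(1/\varepsilon))$ | $\Theta(\log^{3/2}(1/\varepsilon))$ |

Together with the CSQ algorithm of [DK24], this determines the CSQ cost of learning ReLU networks jointly in width and accuracy. When $k$ and $1/\varepsilon$ exceed an absolute constant and $d\ge\varepsilon^{-2}$, the cost is

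$$d^{\Theta(\min\{k,\ \varepsilon^{-2/3}\})}.$$

The hard instance of [DKKZ20] has norm $\Theta(k^{-2})$ in our normalization, so it gives only the exponent $\Omega(\min\{k,\varepsilon^{-1/2}\})$.

For *agnostic* CSQ learning, polynomial regression is optimal even for one neuron [DKPZ21]. We show that the speedup also disappears if neurons have biases.

**Theorem 1.3.** *For small $\varepsilon$ and $d\ge\varepsilon^{-3}$, the CSQ cost of learning networks $\sum_i\lambda_i\,\mathrm{relu}(\langle u_i,x\rangle-b_i)$ of unrestricted width, with unit $u_i$ and $\sum_i|\lambda_i|\le1$, is $d^{\Theta(\varepsilon^{-4/3})}$.*

### 1.1 Comparison to [CN24]

The algorithm of [CN24] contracts the moment tensors $T_\ell=\sum_i\lambda_iu_i^{\otimes\ell}$ along a random vector and applies PCA to the resulting matrices. Its analysis isolates each cluster of weight vectors by exact interpolation, so the degree grows with $k$. We keep the tensors, the random contraction and the PCA, and we replace interpolation by approximation.

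Let $L$ be the angular degree. It suffices to learn each $T_\ell$ with $\ell\lesssim L^2$ to squared error $\delta_\ell=e^{-\Theta(L^2/\ell)}$. We can only afford to write down tensors of order $O(L)$. By Chebyshev approximation, these determine every value $\langle T_\ell,v^{\otimes\ell}\rangle$ up to $\delta_\ell$. The difficulty is to find the directions $v$ where this value is large, because neurons of opposite signs can cancel in the contracted matrices. We proceed in three steps.

1. A semidefinite program turns the low moments into a positive semidefinite matrix that stands in for the moments of the *unsigned* network. It is large at every direction where $T_\ell$ is large.
2. Random contraction and PCA of this matrix give a vector $v$ within squared angle $O(\log(1/\delta_\ell)/L)=O(L/\ell)$ of any such direction $u$.
3. This is too coarse to replace $u$ by $v$. However, $u^{\otimes\ell}$ is now concentrated on basis tensors that differ from $v^{\otimes\ell}$ in only $O(L)$ modes. There are $d^{O(L)}$ of these, and we query them all.

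Several ingredients have precedents. The Chebyshev approximation is due to Newman and Rivlin [NR76], and we use the proof in [SV14]. The semidefinite program is a version of the moment relaxation of the symmetric nuclear norm [Nie17]. Step 2 is a variant of the Gaussian rounding of [BKS15, MSS16], and coarse lists of directions also drive the positive-weight algorithms of [DDWZ26, Zhe26]. The outer loop is matching pursuit [MZ93]. Our lower bounds hide a planar function in a random plane, as in [DKKZ20].

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is the Frobenius norm on vectors and tensors, and the Gaussian $L_2$ norm on functions. The standard normal density is $\varphi$, and $h_\ell$ is the orthonormal Hermite polynomial of degree $\ell$. We write $Z_\ell$ for a sum of $\ell$ independent uniform signs. For a matrix $B$ acting on $(\mathbb R^d)^{\otimes L}$, put $B[v]=\langle v^{\otimes L},Bv^{\otimes L}\rangle$.

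We work with real arithmetic, Gaussian draws and polynomial-time eigendecomposition. The learner knows the Hermite coefficients of $\sigma$, and implied constants may depend on $\sigma$. We do not optimize numerical constants.

### 2.1 Activations

Write $\sigma=\sum_\ell c_\ell h_\ell$.

**Definition 2.1.** The activation $\sigma$ is *regular* if $\|\sigma\|\le1$, $\sigma(t)^2\le1+t^2$ for all $t$, and there is an integer $C_\sigma\ge2$ with the following property. For each parity, the coefficients $c_\ell$ with $\ell\ge C_\sigma$ of that parity either all vanish or all satisfy $|c_\ell|\ge C_\sigma^{-\ell}$.

Computing the inner product of two neurons at angle $\theta$ in the Fourier and Hermite bases gives

$$\sum_m\kappa_me^{im\theta}=\mathbb E\big[\sigma(r\cos\phi)\,\sigma(r\cos(\phi-\theta))\big]=\sum_\ell c_\ell^2\cos^\ell\theta. \tag{1}$$

Since $\cos^\ell\theta=\mathbb E\,e^{i\theta Z_\ell}$, it follows that

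$$\mathrm{tail}(L)=\sum_\ell c_\ell^2\,\Pr[|Z_\ell|>L]. \tag{2}$$

**Lemma 2.2.** *Put $\delta_\ell=e^{-80L^2/\ell}$. If $20L\le\ell\le16L^2$, then $e^{-4L}\le\delta_\ell\le e^{-5}$ and $\Pr[|Z_\ell|>L]\ge\delta_\ell$. If $\ell>16L^2$, then $\Pr[|Z_\ell|>L]\ge1/2$.*

*Proof.* The bounds on $\delta_\ell$ are immediate. In the first range, let $s=8L/\ell\le1$ and $Y=e^{sZ_\ell}$. Then $\mathbb EY=\cosh^\ell s\ge e^{\ell s^2/3}$, and

$$\mathbb EY^2/(\mathbb EY)^2=(1+\tanh^2s)^\ell\le e^{\ell s^2}.$$

By Paley–Zygmund, $Y>\mathbb EY/2$ with probability at least $\frac14e^{-64L^2/\ell}$. On this event,

$$Z_\ell>\ell s/3-(\ln2)/s\ge(8/3-2\ln2)L>L.$$

By symmetry, $\Pr[|Z_\ell|>L]\ge\frac12e^{-64L^2/\ell}\ge\delta_\ell$.

In the second range, $Z_\ell$ takes at most $L+1$ values in $[-L,L]$, each with probability at most $\ell^{-1/2}<1/(4L)$. ∎

**Lemma 2.3.** *ReLU, sign and $\tanh$ are regular, and their angular degrees are as in the table.*

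*Proof.* The norm and growth conditions are clear. Integrating by parts twice gives, for $\ell\ge2$,

$$\langle\mathrm{relu}(\cdot-b),h_\ell\rangle=\frac{h_{\ell-2}(b)\varphi(b)}{\sqrt{\ell(\ell-1)}}. \tag{3}$$

For ReLU, therefore, $|c_\ell|=\Theta(\ell^{-5/4})$ for even $\ell\ge2$ and $c_\ell=0$ for odd $\ell\ge3$. The Fourier series of $\mathrm{relu}(\cos\phi)$ gives $\kappa_m=2\pi^{-2}(m^2-1)^{-2}$ for even $m$, and $\kappa_m=0$ for odd $|m|\ge3$. Thus $\mathrm{tail}(L)=\Theta(L^{-3})$.

The other two activations are odd, so only odd indices contribute. For sign, $|c_\ell|=2\varphi(0)|h_{\ell-1}(0)|/\sqrt\ell=\Theta(\ell^{-3/4})$ and $\kappa_m=4/(\pi m)^2$. Thus $\mathrm{tail}(L)=\Theta(1/L)$.

The partial fraction expansion of $\tanh$ gives

$$\tanh t=\int_0^\infty2te^{-st^2}\vartheta(s)\,ds,\qquad\vartheta(s)=\sum_{j\ge0}e^{-s\pi^2(j+1/2)^2}.$$

For standard normal $t$ we have $\mathbb E[te^{-st^2}e^{at-a^2/2}]=a(1+2s)^{-3/2}e^{-a^2s/(1+2s)}$. Comparing powers of $a$ yields

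$$|c_{2j+1}|=\frac{2\,(2j+1)!!}{\sqrt{(2j+1)!}}\int_0^\infty\Big(\frac{2s}{1+2s}\Big)^j\frac{\vartheta(s)\,ds}{(1+2s)^{3/2}} .$$

The prefactor is $\Theta(j^{1/4})$. The function $\vartheta$ is integrable and equals $e^{-\Theta(s)}$ for $s\ge1$. Splitting the integral at $s=\sqrt j$ gives $|c_{2j+1}|=e^{-\Theta(\sqrt j)}$.

Now split (2) at $\ell=L^{4/3}$. Hoeffding's inequality gives $\mathrm{tail}(L)\le e^{-\Omega(L^{2/3})}$. Lemma 2.2, applied to one odd $\ell$ near $L^{4/3}$, gives $\mathrm{tail}(L)\ge e^{-O(L^{2/3})}$. ∎

### 2.2 Moment tensors

Let $Q\mapsto H_Q$ be the standard linear isometry from symmetric tensors of order $\ell$ onto the degree-$\ell$ Hermite subspace of $L_2(\gamma)$. For unit $u$, it sends $u^{\otimes\ell}$ to $h_\ell(\langle u,\cdot\rangle)$. Thus $f=\sum_\ell c_\ell H_{T_\ell}$, and $\|T_\ell\|\le1$.

Our algorithm allows any labels $y$ satisfying

$$\mathbb E[y\mid x]=f(x),\qquad\mathbb E[y^2\mid x]\lesssim1+\|x\|^2. \tag{4}$$

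Exact labels are a special case.

**Lemma 2.4.** *Suppose $c_\ell\ne0$. For a symmetric unit tensor $Q$ of order $\ell$, we can estimate $\langle T_\ell,Q\rangle$ to within $\tau$ with one CSQ of tolerance $|c_\ell|\tau$. We can also do so from $O((d+\ell)/(c_\ell^2\tau^2\rho))$ samples, with failure probability $\rho$.*

*Proof.* We have $\mathbb E[yH_Q]=c_\ell\langle T_\ell,Q\rangle$. Gaussian integration by parts gives

$$\mathbb E[(\|x\|^2-d)H_Q^2]=2\,\mathbb E[H_Q\langle x,\nabla H_Q\rangle]=2\ell.$$

Hence $\mathbb E[y^2H_Q^2]\lesssim d+\ell$, and Chebyshev's inequality applies. ∎

We store tensors of high order as lists $Q=\sum_ab_aw_a^{\otimes\ell}$. Flatten $Q$ to a $d^L\times d^{\ell-L}$ matrix and multiply it by its transpose to obtain

$$\Gamma(Q)=\sum_{a,a'}b_ab_{a'}\langle w_a,w_{a'}\rangle^{\ell-L}\,w_a^{\otimes L}(w_{a'}^{\otimes L})^\top .$$

This matrix is positive semidefinite with trace $\|Q\|^2$. By Cauchy–Schwarz, $\Gamma(Q)[u]\ge\langle Q,u^{\otimes\ell}\rangle^2$ for unit $u$. Inner products, values $H_Q(x)$ and the matrix $\Gamma(Q)$ can all be computed in time polynomial in $d^L$, $\ell$ and the list lengths.

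Given a unit vector $v$, extend it to an orthonormal basis $e_1=v,e_2,\dots,e_d$. The tensors

$$Q_\alpha=\tbinom{\ell}{\alpha}^{1/2}\,\mathrm{Sym}\big(e_1^{\otimes\alpha_1}\otimes\dots\otimes e_d^{\otimes\alpha_d}\big),\qquad|\alpha|=\ell,$$

form an orthonormal basis of the symmetric tensors. Let $\mathcal Q_J(v)=\{Q_\alpha:\alpha_1\ge\ell-J\}$.

**Lemma 2.5.** *The set $\mathcal Q_J(v)$ has at most $d^J$ elements, each with an explicit list of length at most $2^J(\ell+1)$. If $u$ is a unit vector and $s=1-\langle u,v\rangle^2$, then the squared distance from $u^{\otimes\ell}$ to the span of $\mathcal Q_J(v)$ is at most $e^{(e-1)\ell s-J}$.*

*Proof.* The number of elements is at most $\binom{d-1+J}{J}\le d^J$. Let $j=\ell-\alpha_1$. Polarization writes the symmetrized product of the $j$ factors other than $v$ as a combination of $2^j$ powers $w^{\otimes j}$. The tensor $\binom\ell j\mathrm{Sym}(v^{\otimes(\ell-j)}\otimes w^{\otimes j})$ is the coefficient of $t^j$ in $(v+tw)^{\otimes\ell}$, so interpolation expresses it using $\ell+1$ powers.

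The numbers $\langle Q_\alpha,u^{\otimes\ell}\rangle^2=\binom\ell\alpha\prod_i\langle u,e_i\rangle^{2\alpha_i}$ form a multinomial distribution. The squared distance is therefore

$$\Pr[\mathrm{Bin}(\ell,s)>J]\le e^{-J}(1+(e-1)s)^\ell\le e^{(e-1)\ell s-J}.\qquad∎$$

### 2.3 Pseudo-measures

A *pseudo-measure of degree $2n$* is a linear functional $\nu$ on polynomials of degree at most $2n$ in $z\in\mathbb R^d$ that satisfies

$$\nu(q^2)\ge0\quad(\deg q\le n),\qquad\nu\big((1-\|z\|^2)q\big)=0\quad(\deg q\le2n-2).$$

Every finite nonnegative measure on the sphere is an example.

**Lemma 2.6.** *If a univariate polynomial $q$ of degree at most $2n$ is nonnegative on $[-1,1]$, then $\nu(q(\langle v,z\rangle))\ge0$ for every unit $v$.*

*Proof.* By the Markov–Lukács theorem, $q=q_0+(1-t^2)q_1$, where $q_0,q_1$ are sums of squares of degrees at most $2n$ and $2n-2$. Now use the identity

$$1-\langle v,z\rangle^2=\|z-\langle v,z\rangle v\|^2+(1-\|z\|^2).\qquad∎$$

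## 3 Polynomial construction

The following classical polynomial takes the place of the interpolating polynomial of [CN24].

**Lemma 3.1** ([NR76, SV14]). *For $1\le n\le\ell$, there is a polynomial $p(t)=\sum_{j\le n}p_jt^j$ with the parity of $\ell$ such that $\sum_j|p_j|\le3^n$ and $|p(t)-t^\ell|\le2e^{-n^2/(2\ell)}$ on $[-1,1]$.*

*Proof.* Let $\mathsf C_m$ be the Chebyshev polynomial with $\mathsf C_m(\cos\theta)=\cos m\theta$. Then $t^\ell=\mathbb E\,\mathsf C_{|Z_\ell|}(t)$. Take

$$p=\mathbb E\big[\mathsf C_{|Z_\ell|}\,\mathbf 1\{|Z_\ell|\le n\}\big].$$

The error is at most $\Pr[|Z_\ell|>n]\le 2e^{-n^2/(2\ell)}$. The parity and coefficient bounds follow from the recurrence $\mathsf C_{m+1}=2t\mathsf C_m-\mathsf C_{m-1}$. ∎

We will use $p$ in two ways. It expresses the values of $T_\ell$ through a low moment. It is also bounded by an even monomial plus a small constant, and by Lemma 2.6 pseudo-measures respect that bound.

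## 4 Algorithm and analysis

The main routine learns one moment tensor. In §4.1–4.3 we fix $L$ and $\ell$ with $20L+2\le\ell\le16L^2$, and use the parameters in line 1.

> **Algorithm 1: TensorLearn$(\ell,L,\rho)$**
>
> **Input:** access to $f$, and a failure probability $\rho$.
> **Output:** a tensor $\hat T$ with $\|T_\ell-\hat T\|^2\le\delta_\ell$.
>
> 1. Set $\delta=\delta_\ell$, $J=5000L$ and $\tau=\delta d^{-J/2}/16$. Let $n\in\{20L,20L+1\}$ have the parity of $\ell$, and set $\xi=(10d)^{-n}$.
> 2. Estimate $T_n$ to Frobenius error $\xi$, and compute the matrix $A$ of Lemma 4.1.
> 3. Set $\hat T=0$. Repeat at most $\lceil\tau^{-2}\rceil$ times:
>    - Set $B=A/2+\Gamma(\hat T)/8$.
>    - Run Contract$(B)$ from §4.2 independently $\lceil200^L\ln(4/(\rho\tau^2))\rceil$ times.
>    - Let $\mathcal C$ be the union of $\mathcal Q_J(v)$ over the returned vectors $v$. If $\hat T\ne0$, add $\hat T/\|\hat T\|$ to $\mathcal C$.
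>    - For each $Q\in\mathcal C$, estimate $\langle T_\ell-\hat T,Q\rangle$ to within $\tau$. Call the estimate $a_Q$.
>    - If some $|a_Q|\ge3\tau$, add $a_QQ$ to $\hat T$ for one such $Q$. Otherwise return $\hat T$.
> 4. Return Fail.

We construct $A$ in §4.1 and analyze the contraction in §4.2. We show in §4.3 that the loop makes progress, and we assemble the learner in §4.4.

### 4.1 Removing cancellations

**Lemma 4.1.** *Given $\tilde T$ with $\|\tilde T-T_n\|\le\xi$, we can compute in time $d^{O(L)}$ a positive semidefinite matrix $A$ on $(\mathbb R^d)^{\otimes L}$ with $\operatorname{Tr}A\le1$ such that*

$$|\langle T_\ell,v^{\otimes\ell}\rangle|\le2A[v]+\delta/8\qquad\text{for every unit }v .$$

*Proof.* Find pseudo-measures $\nu_+,\nu_-$ of degree $2n$ with

$$\nu_+(1)+\nu_-(1)\le2,\qquad\|(\nu_+-\nu_-)(z^{\otimes n})-\tilde T\|\le2\xi. \tag{5}$$

This is a semidefinite program of size $d^{O(n)}$ with a bounded feasible region. For a feasible point, take the positive and negative parts of the signed measure with mass $\lambda_i$ at $u_i$, and add one quarter of the uniform probability measure to each. The two constraints in (5) then have slack at least $1/2$ and $\xi$.

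In a monomial basis modulo $1-\|z\|^2$, the moment matrix of the uniform measure is a positive definite rational matrix of bit size $d^{O(n)}$. So the feasible region contains a ball of radius $2^{-d^{O(n)}}$ in these coordinates, and the ellipsoid method finds a feasible point in time $d^{O(n)}$.

Define

$$A=\tfrac12(\nu_++\nu_-)\big(z^{\otimes L}(z^{\otimes L})^\top\big).$$

This matrix is positive semidefinite, and its trace is $\frac12(\nu_++\nu_-)(1)\le1$.

Fix $v$. Let $p$ be the polynomial of Lemma 3.1, and put $\eta=2e^{-n^2/(2\ell)}$. Since $\ell\ge2L$, both polynomials $t^{2L}+\eta\pm p(t)$ are nonnegative on $[-1,1]$. Applying Lemma 2.6 to $\nu_+$ and to $\nu_-$ gives

$$\big|(\nu_+-\nu_-)\big(p(\langle v,z\rangle)\big)\big|\le2A[v]+2\eta. \tag{6}$$

Because $p$ has the parity of $n$, we can form the order-$n$ tensor

$$S=\sum_jp_j\,v^{\otimes j}\otimes I^{\otimes(n-j)/2}.$$

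It satisfies $\|S\|\le3^nd^{n/4}$, and $\langle S,z^{\otimes n}\rangle=p(\langle v,z\rangle)$ modulo $1-\|z\|^2$. By (5), the tensor $(\nu_+-\nu_-)(z^{\otimes n})$ is within $3\xi$ of $T_n$. Hence

$$\Big|\sum_i\lambda_ip(\langle v,u_i\rangle)-(\nu_+-\nu_-)\big(p(\langle v,z\rangle)\big)\Big|\le3\xi\|S\|\le3e^{-n}.$$

The sum on the left is within $\eta$ of $\langle T_\ell,v^{\otimes\ell}\rangle$. Together with (6), this gives

$$|\langle T_\ell,v^{\otimes\ell}\rangle|\le2A[v]+3\eta+3e^{-n}.$$

Finally, $3\eta+3e^{-n}\le9e^{-n^2/(2\ell)}\le9\delta^{5/2}\le\delta/8$, using $20L\le n\le\ell$ and $\delta\le e^{-5}$. ∎

### 4.2 Analysis of PCA

The procedure **Contract$(B)$** picks $j\in\{0,\dots,L-1\}$ uniformly and draws independent $g_1,\dots,g_j\sim\gamma$. It forms the $d\times d$ matrix $M$ defined by

$$\langle M,X\rangle=\big\langle B,\ g_1g_1^\top\otimes\dots\otimes g_jg_j^\top\otimes X\otimes I^{\otimes(L-j-1)}\big\rangle\quad\text{for all }X,$$

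and returns a top unit eigenvector $v$ of $M$.

**Lemma 4.2.** *Suppose $B\succeq0$ and $\operatorname{Tr}B\le1$. Let $u$ be a unit vector with $B[u]\ge e^{-\beta L}$, where $\beta>0$. With probability at least $200^{-L}$, Contract$(B)$ returns $v$ with $1-\langle u,v\rangle^2\le12\beta$.*

*Proof.* We may assume $\beta\le1/12$. Put

$$P=I-uu^\top,\qquad G=I-P/3,\qquad t_j=\langle B,G^{\otimes j}\otimes I^{\otimes(L-j)}\rangle.$$

Since $uu^\top\preceq G\preceq I$, we have $1\ge t_0\ge\dots\ge t_L\ge e^{-\beta L}$. So some $j<L$ satisfies $t_{j+1}\ge e^{-\beta}t_j\ge(1-\beta)t_j$. Condition on the procedure picking this $j$.

Let $\mathbb E'$ and $\Pr'$ refer to drawing the $g_i$ from $\mathcal N(0,\frac32G)=\mathcal N(0,I+\frac12uu^\top)$ instead. Then $\mathbb E'\operatorname{Tr}M=(3/2)^jt_j$, and

$$\mathbb E'\langle M,P\rangle=3(3/2)^j(t_j-t_{j+1})\le3\beta\,\mathbb E'\operatorname{Tr}M .$$

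Let $\mathcal E$ be the event $\langle M,P\rangle<6\beta\operatorname{Tr}M$. Since $M\succeq0$, the last display implies

$$\mathbb E'[\mathbf 1_{\mathcal E}\operatorname{Tr}M]\ge\tfrac12\,\mathbb E'\operatorname{Tr}M.$$

The variable $\operatorname{Tr}M$ is a sum of squares of degree-$j$ polynomials in Gaussians. Each such polynomial $q$ obeys the hypercontractive inequality $\|q\|_4\le3^{j/2}\|q\|_2$. By the triangle inequality, $\mathbb E'(\operatorname{Tr}M)^2\le9^j(\mathbb E'\operatorname{Tr}M)^2$. Cauchy–Schwarz now gives $\Pr'[\mathcal E]\ge9^{-j}/4$.

The density of $\mathcal N(0,I+\frac12uu^\top)$ relative to $\gamma$ has second moment $2/\sqrt3$. A second use of Cauchy–Schwarz gives

$$\Pr[\mathcal E]\ge(\sqrt3/2)^j\,{\Pr}'[\mathcal E]^2\ge94^{-j}/16.$$

Including the choice of $j$, the probability is at least $94^{-(L-1)}/(16L)\ge200^{-L}$.

On $\mathcal E$, rescale so that $\operatorname{Tr}M=1$. The top eigenvalue is at least $u^\top Mu>1-6\beta\ge1/2$, so $M\succeq\frac12vv^\top$. Hence $1-\langle u,v\rangle^2=v^\top Pv\le2\langle M,P\rangle<12\beta$. ∎

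### 4.3 Each round makes progress

The residual can be large at a direction because $T_\ell$ is large there or because $\hat T$ is. The two summands of $B$ cover these two cases.

**Lemma 4.3.** *Suppose a round starts with $E=T_\ell-\hat T$ satisfying $\delta<\|E\|^2\le1$. With probability at least $1-\rho\tau^2/4$, some $Q\in\mathcal C$ has $|\langle E,Q\rangle|\ge4\tau$.*

*Proof.* We have $\|\hat T\|\le2$, so $\operatorname{Tr}B\le1$. If $|\langle E,\hat T\rangle|\ge\delta/2$, then $Q=\hat T/\|\hat T\|$ works. Otherwise,

$$\sum_i\lambda_i\langle E,u_i^{\otimes\ell}\rangle=\langle E,T_\ell\rangle=\|E\|^2+\langle E,\hat T\rangle>\delta/2.$$

Since $\sum_i|\lambda_i|\le1$, some $u=u_i$ satisfies $|\langle E,u^{\otimes\ell}\rangle|\ge\delta/2$. At least one of the following then holds.

- $|\langle T_\ell,u^{\otimes\ell}\rangle|\ge\delta/4$. In this case $A[u]\ge\delta/16$ by Lemma 4.1.
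- $|\langle\hat T,u^{\otimes\ell}\rangle|\ge\delta/4$. In this case $\Gamma(\hat T)[u]\ge\delta^2/16$.

Either way, $B[u]\ge\delta^2/128\ge\delta^3=e^{-\beta L}$ with $\beta=240L/\ell$. By Lemma 4.2, except with probability $\rho\tau^2/4$, some returned $v$ satisfies

$$\ell\,(1-\langle u,v\rangle^2)\le2880L.$$

Since $2880(e-1)<4950$, Lemma 2.5 places $u^{\otimes\ell}$ within distance $e^{-25L}\le\delta/4$ of the span of $\mathcal Q_J(v)$. As $\|E\|\le1$, the projection of $E$ onto this span has norm at least $\delta/2-\delta/4$. One of the at most $d^J$ orthonormal tensors $Q\in\mathcal Q_J(v)$ therefore has $|\langle E,Q\rangle|\ge\delta d^{-J/2}/4=4\tau$. ∎

**Proposition 4.4.** *Suppose $c_\ell,c_n\ne0$. With probability at least $1-\rho$, TensorLearn returns $\hat T$ with $\|T_\ell-\hat T\|^2\le\delta_\ell$. Its time, sample complexity and CSQ cost are $d^{O(L)}\,\mathrm{poly}(1/|c_\ell|,1/|c_n|,1/\rho)$.*

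*Proof.* We estimate $T_n$ coordinate by coordinate. In total, the algorithm makes $d^{O(L)}\log(2/\rho)$ estimates, each to accuracy $d^{-O(L)}$. Using Lemma 2.4 with fresh samples, we make all of them accurate except with probability $\rho/2$.

An accurate update lowers $\|E\|^2$ by

$$2a_Q\langle E,Q\rangle-a_Q^2\ge|a_Q|(|a_Q|-2\tau)\ge3\tau^2.$$

Initially $\|E\|\le1$. So this bound persists, and the algorithm returns before the loop is exhausted.

When it returns, every $Q\in\mathcal C$ has $|\langle E,Q\rangle|<4\tau$. By Lemma 4.3 and a union bound over at most $2\tau^{-2}$ rounds, we then have $\|E\|^2\le\delta$, except with a further probability $\rho/2$.

Each update either rescales the list for $\hat T$ or appends at most $2^J(\ell+1)$ terms. All lists therefore have length $d^{O(L)}$, which gives the time bound. ∎

### 4.4 Putting everything together

We now prove Theorem 1.2(a). Let $L=\max\{L_\sigma(\varepsilon/2),C_\sigma\}$ and $\zeta=\varepsilon^2/(32L^2+2)$. For each $0\le\ell\le16L^2$, define $\hat T_\ell$ by the first rule that applies.

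1. If $c_\ell^2\le\zeta$, set $\hat T_\ell=0$.
2. If $\ell\le20L+1$, estimate every coordinate of $T_\ell$, so that $\|T_\ell-\hat T_\ell\|^2\le\zeta$.
3. Otherwise, run TensorLearn.

Allow failure probability $\rho=1/(100L^2)$ for each $\ell$, so the total is less than $1/3$. Under the third rule, $c_\ell\ne0$, and the indices $\ell$ and $n$ have the same parity and exceed $C_\sigma$. Regularity gives $|c_n|\ge C_\sigma^{-n}$. The total time, sample complexity and CSQ cost are therefore $d^{O(L)}\mathrm{poly}(1/\varepsilon)$.

Output $\hat f=\sum_{\ell\le16L^2}c_\ell H_{\hat T_\ell}$, which can be evaluated in time $d^{O(L)}$. By orthogonality, Proposition 4.4, Lemma 2.2 and (2),

$$\|f-\hat f\|^2\le(16L^2+1)\zeta+\sum_{\ell=20L+2}^{16L^2}c_\ell^2\delta_\ell+\sum_{\ell>16L^2}c_\ell^2\le\frac{\varepsilon^2}2+2\,\mathrm{tail}(L)\le\varepsilon^2 .$$

This proves Theorem 1.2(a). Theorem 1.1 follows by Lemma 2.3. ∎

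## 5 Lower bounds

### 5.1 Hiding a function in a random plane

We start with a standard second-moment argument. For a function $F$ on $\mathbb R^2$ and a $d\times2$ matrix $U$ with orthonormal columns, write $F_U(x)=F(U^\top x)$.

**Lemma 5.1.** *Suppose $2\varepsilon\le\|F\|\le1$ and $F$ is orthogonal to all polynomials of degree at most $L$. Put $D=(d/(4L+4))^{(L+1)/2}$. Every CSQ algorithm that learns all the $F_U$ to error $\varepsilon$ has cost at least $(2D-4)/3$.*

*Proof.* Let $U,V$ be independent and uniformly random, and put $m=L+1$. Write $F=\sum_{\ell\ge m}H_{S_\ell}$. Since $\|U^\top V\|_{\rm op}\le1$,

$$|\langle F_U,F_V\rangle|=\Big|\sum_{\ell\ge m}\langle S_\ell,(U^\top V)^{\otimes\ell}S_\ell\rangle\Big|\le\|F\|^2\,\|U^\top V\|_{\rm op}^m .$$

Each of the four entries of $U^\top V$ has $2m$-th moment at most $(2m-1)!!/d^m\le(m/d)^m$. Minkowski's inequality gives $\mathbb E\|U^\top V\|^{2m}\le(4m/d)^m=D^{-2}$. So for any $\psi$ with $\|\psi\|\le1$,

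$$\mathbb E\langle\psi,F_U\rangle^2=\langle\psi\otimes\psi,\mathbb E[F_U\otimes F_U]\rangle\le\big(\mathbb E\langle F_U,F_V\rangle^2\big)^{1/2}\le\|F\|^2/D. \tag{7}$$

Let the oracle answer $0$ whenever that is allowed. Fix the learner's randomness, and let $\psi_1,\dots,\psi_N$ and $\hat f$ be its queries and output when every answer is $0$.

The learner can succeed only if some $|\langle\psi_i,F_U\rangle|>\tau$ or if $\|\hat f-F_U\|\le\|F\|/2$. The second event forces $\hat f\neq0$ and $\langle\hat f/\|\hat f\|,F_U\rangle^2\ge\frac34\|F\|^2$. By (7) and Markov's inequality, the success probability is at most $(N/\tau^2+4/3)/D$. This must be at least $2/3$. ∎

### 5.2 Networks without biases

Our hard network is one neuron minus a combination of other neurons with the same low moments.

**Lemma 5.2.** *For every $L\ge1$, there is a network $F$ on $\mathbb R^2$ of width $3L+1$ and total absolute weight at most $1$ that is orthogonal to all polynomials of degree at most $L$ and has $\|F\|^2\ge\mathrm{tail}(2L-1)/16$.*

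*Proof.* Let $\Phi_j\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|m|/j)_+$. The de la Vallée Poussin kernel $W=2\Phi_{2L}-\Phi_L$ has coefficients $1$ for $|m|\le L$ and $0$ for $|m|\ge2L$.

Let $\theta_1,\dots,\theta_{3L}$ be equally spaced angles with a uniformly random offset. Averaging over them integrates trigonometric polynomials of degree less than $3L$ exactly. With $u_\theta=(\cos\theta,\sin\theta)$, put

$$F(x)=\frac14\Big(\sigma(\langle u_0,x\rangle)-\frac1{3L}\sum_jW(\theta_j)\,\sigma(\langle u_{\theta_j},x\rangle)\Big).$$

Since $|W|\le2\Phi_{2L}+\Phi_L$, the total absolute weight is at most $(1+3)/4=1$.

Let $\omega_m=1-\frac1{3L}\sum_jW(\theta_j)e^{im\theta_j}$. Exactness gives $\omega_m=0$ for $|m|\le L$. The entries of $u_\theta^{\otimes\ell}$ are trigonometric polynomials of degree at most $\ell$, so the moment tensors of $F$ vanish up to order $L$.

By (1), $16\|F\|^2=\sum_m\kappa_m|\omega_m|^2$. For $|m|\ge2L$, the mean of $\omega_m$ over the offset is $1$, so $\mathbb E|\omega_m|^2\ge1$. Some offset therefore gives the claimed norm. ∎

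*Proof of Theorem 1.2(b).* Take $L=\lfloor K/4\rfloor$. Then $3L+1\le k$ and $1\le2L-1<L_\sigma(8\varepsilon)$. The network of Lemma 5.2 thus has width at most $k$ and norm in $[2\varepsilon,1]$. Since $4L+4\le2K\le2\sqrt d$, Lemma 5.1 applies with $D\ge(\sqrt d/2)^{K/8}\ge64$. The cost is at least $D/2=d^{\Omega(K)}$. ∎

### 5.3 Networks with biases

We use the Markov inequality for the Gaussian weight (see [LL90]). It says that there is an absolute constant $C\ge1$ such that $\|(q\varphi)'\|_\infty\le C\sqrt L\,\|q\varphi\|_\infty$ for every $L\ge1$ and every polynomial $q$ of degree at most $L$.

*Proof of Theorem 1.3.* For the upper bound, Fourier inversion gives

$$\|h_j\varphi\|_\infty\le\frac1{2\pi\sqrt{j!}}\int|s|^je^{-s^2/2}\,ds\lesssim j^{-1/4}.$$

By (3), every network in the class is within $O(L^{-3/4})$ of its degree-$L$ Hermite truncation. It suffices to query all Hermite coefficients of degree $O(\varepsilon^{-4/3})$.

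For the lower bound, put $a=1/(2C\sqrt L)$. The Markov inequality implies

$$\|q\varphi\|_\infty\le\sup_{|b|\ge a}|q(b)\varphi(b)|+\tfrac12\|q\varphi\|_\infty\qquad(\deg q\le L).$$

Thus $|q(0)\varphi(0)|\le2\sup_{|b|\ge a}|q(b)\varphi(b)|$. The functionals $q\mapsto\pm q(b)\varphi(b)$ with $|b|\ge a$, together with $0$, form a compact set in a finite-dimensional space. By convex separation, there are finitely many $b_j$ with $|b_j|\ge a$, and weights with $\sum_j|w_j|\le2$, such that

$$q(0)\varphi(0)=\sum_jw_jq(b_j)\varphi(b_j)\qquad(\deg q\le L).$$

Let $g(t)=\mathrm{relu}(t)-\sum_jw_j\,\mathrm{relu}(t-b_j)$. By (3), its Hermite coefficients of degrees $2,\dots,L+2$ vanish. Let $s_0+s_1t$ be its projection onto affine functions. Since $g$ is $3$-Lipschitz, $|s_1|\le3$, and $\|g-s_0-s_1t\|\le3$ by the Gaussian Poincaré inequality.

The function $s_0+s_1t=(t+s_0)+(s_1-1)t$ is a combination of four ReLUs with total absolute weight at most $10$. So $F=(g-s_0-s_1t)/13$ belongs to the class, has norm at most $1$, and is orthogonal to polynomials of degree at most $L$.

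On $[-a,a]$, the function $13F$ is $\mathrm{relu}(t)$ plus an affine function. By scaling, $\|F\|^2\gtrsim a^3\gtrsim L^{-3/2}$. Choose $L=\Theta(\varepsilon^{-4/3})$ so that $\|F\|\ge2\varepsilon$, and regard $F$ as a function of the first coordinate of $\mathbb R^2$. For small $\varepsilon$ and $d\ge\varepsilon^{-3}$ we have $4L+4\le\sqrt d$, so Lemma 5.1 gives cost $d^{\Omega(L)}$. ∎

**Remark 5.3.** Under the noisy labels (4), Theorem 1.2 is tight for *all* statistical query algorithms. Take $y=\pm\sqrt{1+\|x\|^2}$ with conditional mean $f(x)$; for sign and $\tanh$ one can take $y=\pm1$. On these labels, every query $\psi(x,y)\in[-1,1]$ equals $\psi_0(x)+y\psi_1(x)$ with $|\psi_1|\le1$. It thus reduces to a CSQ, and part (b) applies. Conversely, clipping our queries $yH_Q(x)$ at level $\Lambda$ makes them bounded and changes their means by $O((d+\ell)/\Lambda)$.

For exact labels, our lower bounds cover only correlational queries, and other algorithms may be faster. Our hypothesis is also a polynomial, whereas [CN24] outputs a small network. We leave open whether a small network can be found in the time of Theorem 1.1.
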